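\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\V}{\mathcal{V}_{\RR}}
\newcommand{\Th}{\mathrm{TH}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cl}{\mathrm{cl}}

\title{Theta Bodies and Real Radicals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Gouveia and Thomas: each theta body of the real radical of a polynomial ideal contains a theta body of the ideal itself. The proof sums a finite geometric series and applies the resulting identity to a basis of a vector space. It needs no Nullstellensatz, no degree bounds from elimination theory and no representation theorem for nonnegative polynomials. The same argument shows that the level needed for the ideal grows at most linearly with the level for its real radical. For a compact real variety the two levels need only differ by a constant.
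\end{abstract}

\section{Introduction}

A set of real points can be cut out by many different systems of equations, and the semidefinite relaxations of its convex hull depend on which system is chosen. It is natural to ask how much can be lost by a poor choice. For theta bodies the answer is that a poor choice can only delay the hierarchy. In this note we derive this fact directly from the definitions.

Let $I$ be an ideal in $\RR[\xx]:=\RR[x_1,\ldots,x_n]$ with real variety $\V(I)\subseteq\RR^n$. Write $\RR[\xx]_k$ for the space of polynomials of degree at most $k$, and call the elements of $\RR[\xx]_1$ linear. A polynomial is \emph{$k$-sos mod $I$} if it is congruent modulo $I$ to a sum of squares of elements of $\RR[\xx]_k$, and \emph{sos mod $I$} if this holds for some $k$. The polynomials that are $k$-sos mod $I$ form a convex cone, which grows with $k$. The $k$-th \emph{theta body} of $I$ is
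\[
\Th_k(I):=\{\pp\in\RR^n : l(\pp)\ge 0 \text{ for every linear $l$ that is $k$-sos mod $I$}\}.
\]
These sets decrease with $k$, and all of them contain $\cl(\conv(\V(I)))$. The \emph{real radical} of $I$ is the ideal
\[
\sqrt[\RR]{I}:=\{f\in\RR[\xx] : -f^{2m}\text{ is sos mod $I$ for some } m\ge 1\}.
\]

Theta bodies of ideals were introduced by Gouveia, Parrilo and Thomas \cite{GPT} in response to a question of Lov\'asz. The article \cite{GT} of Gouveia and Thomas surveys the subject and adds to it. Its main new result \cite[Theorem 5]{GT}, from which its other new results are deduced, is that for every ideal $I$ there is a function $\Psi:\NN\to\NN$ with
\[
\Th_{\Psi(k)}(I)\subseteq \Th_k(\sqrt[\RR]{I})\quad\text{for all } k.
\]
The proof given there rests on Lombardi's Real Nullstellensatz with degree bounds \cite{Lombardi} and on a sign analysis of the square of a truncated Taylor series.

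The note has three further sections. In Section 2 we prove the theorem and then compare the proof with earlier arguments. In Section 3 we bound $\Psi$ and work out two examples. Section 4 records the consequences for convergence. The proof in Section 2 is independent of the later sections.

The theorem, the plan of proving it by adding a constant to a linear inequality, and the corollaries in Section 4 come from \cite{GT}. The closest later arguments are due to Nie \cite{Nie} and to Baldi and Mourrain \cite{BM}, the latter using an identity of Scheiderer \cite{Scheiderer}. Our contribution is the shorter proof, together with the bounds on $\Psi$.

\section{Theta bodies of an ideal and of its real radical}

We begin with a single polynomial $u$. The guiding observation is that the formal expansion $1-u^2=(1-u^2)^2(1+u^2+u^4+\cdots)$ is a sum of squares, and that it can be cut off once $-u^{2m}$ is sos mod $I$.

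\begin{lemma}\label{lem:line}
Suppose that $-u^{2m}$ is $d$-sos mod $I$, where $m\ge1$ and $m\deg(u)\le d$. Then $1+au$ is $d$-sos mod $I$ for every $a\in\RR$.
\end{lemma}

\begin{proof}
The hypotheses pass from $u$ to $au$, so we may take $a=1$. The claim is then read off from
\begin{equation}\label{eq:identity}
2+2u=(1+u)^2+(u^{m-1})^2+\sum_{j=0}^{m-2}(u^j-u^{j+2})^2+(-u^{2m}).
\end{equation}
This identity holds because the sum over $j$ (empty if $m=1$) is a geometric series with value $(1-u^2)(1-u^{2m-2})$.
\end{proof}

Since the degree in the lemma does not depend on $a$, the conclusion can be added up over a basis.

\begin{theorem}[{\cite[Theorem 5]{GT}}]\label{thm:main}
For every ideal $I\subseteq\RR[\xx]$ there is a function $\Psi:\NN\to\NN$ such that $\Th_{\Psi(k)}(I)\subseteq\Th_k(\sqrt[\RR]{I})$ for all $k$.
\end{theorem}

\begin{proof}
Theta bodies are nested, so we may assume $k\ge1$. Let $h_1,\ldots,h_r$ be a basis of the vector space $\sqrt[\RR]{I}\cap\RR[\xx]_{2k}$. By the definition of $\sqrt[\RR]{I}$, Lemma~\ref{lem:line} applies to each $h_i$ for all large $d$. Fix $d\ge k$ such that
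\begin{equation}\label{eq:lines}
1+ah_i \text{ is $d$-sos mod $I$ for all } a\in\RR \text{ and } i=1,\ldots,r.
\end{equation}

Suppose $\pp\notin\Th_k(\sqrt[\RR]{I})$. Then some linear $l$ that is $k$-sos mod $\sqrt[\RR]{I}$ is negative at $\pp$, and we scale it so that $l(\pp)<-r$. There is a sum $s$ of squares of elements of $\RR[\xx]_k$ with $l-s\in\sqrt[\RR]{I}\cap\RR[\xx]_{2k}$, say $l-s=\sum_i a_ih_i$ with $a_i\in\RR$. By \eqref{eq:lines}, the linear polynomial
\[
l+r=s+\sum_{i=1}^r(1+a_ih_i)
\]
is $d$-sos mod $I$. It is negative at $\pp$, so $\pp\notin\Th_d(I)$. Set $\Psi(k):=d$.
\end{proof}

Any proof along these lines has two tasks. It must turn a certificate for $-f^{2m}$ into one for $f$ plus a constant, and it must do so in one degree for the infinitely many polynomials $f=l-s$ that can occur.

For the first task, \cite[Lemma 1]{GT} squares a Taylor polynomial of a square root, determines the signs of the surplus coefficients, and repairs the odd powers with a second identity. Nie \cite[Lemma 2.1]{Nie} shortens this step. He minimizes $1+t+ct^{2m}$ over $t\in\RR$ and then invokes the theorem that a nonnegative univariate polynomial is a sum of squares. Baldi and Mourrain \cite[Lemma 3.3]{BM} use the repeated squaring identity of \cite[Remark 2.2]{Scheiderer}, which requires the exponent to be a power of two. Lemma~\ref{lem:line} has the same qualitative content as these statements, but its entire proof is identity \eqref{eq:identity}. That identity accepts any exponent $m$ as given, and the polynomials in $u$ that it squares are monomials and binomials with coefficients $\pm1$. It is a truncated form of the old remark that the inverse of a sum of squares is a sum of squares.

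For the second task, \cite{GT} quotes the bounded degree Real Nullstellensatz. The task does not arise in \cite{Nie}, which treats one objective function at a time. The lemma of Baldi and Mourrain is stated for quadratic modules, but it is uniform in $f$, and its proof yields Theorem~\ref{thm:main} by the shortest earlier route that we know. That proof passes to the support ideal of the quadratic module and uses ideal generators of its radical to get one exponent $2^e$ for all $f$. It then needs one degree for the certificates of all the powers $f^{2^e}$. Thus both \cite{GT} and \cite{BM} first make the Nullstellensatz certificates uniform in $f$, and only afterwards add a constant.

The proof above adds the constant first, and the uniformity step disappears. Each $h_i$ keeps its own exponent and its own certificate, and no power of $l-s$ is ever formed. A similar reduction to finitely many elements of $\sqrt[\RR]{I}$ is standard for kernels of moment matrices; see \cite{LLR} and \cite[Theorem 3.3]{BMradical}.

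\section{Computing the function $\Psi$}

The bounds on $\Psi$ discussed in \cite{GT} come from quantifier elimination and grow very quickly. In this section we show that, for a fixed ideal, the growth in $k$ is at most linear. The second paragraph of the proof of Theorem~\ref{thm:main} did not use the linear independence of the $h_i$. Hence $\Psi(k)=d$ is admissible whenever $d\ge k\ge1$ and \eqref{eq:lines} holds for some finite spanning set of $\sqrt[\RR]{I}\cap\RR[\xx]_{2k}$.

\subsection{Degree bounds}

Let $G$ be a Gr\"obner basis of $\sqrt[\RR]{I}$ for a monomial order that refines total degree. By the division algorithm \cite{CLO}, the products $\xx^\alpha b$ of degree at most $2k$, with $b\in G$, form such a spanning set. Choose positive integers $m$ and $c$ such that, for all $b\in G$,
\[
-b^{2m}\text{ is $c$-sos mod $I$}\qquad\text{and}\qquad m\deg(b)\le c.
\]
A common $m$ exists because multiplying a certificate by $b^2$ raises its exponent.

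\begin{proposition}\label{prop:linear}
For all $k\ge1$, $\Th_{2mk+c}(I)\subseteq\Th_k(\sqrt[\RR]{I})$.
\end{proposition}

\begin{proof}
Let $h=\xx^\alpha b$ have degree at most $2k$. Then $-h^{2m}=(\xx^{m\alpha})^2(-b^{2m})$ is $(2mk+c)$-sos mod $I$, and $m\deg(h)\le 2mk$. Lemma~\ref{lem:line} gives \eqref{eq:lines} with $d=2mk+c$.
\end{proof}

For compact varieties the factor $2m$ can be removed. Here we use the following case of Schm\"udgen's theorem \cite{Schmudgen}: if $\V(I)$ is compact, then every polynomial that is strictly positive on $\V(I)$ is sos mod $I$.

\begin{proposition}\label{prop:compact}
If $\V(I)$ is compact, then there is a constant $c'$ such that $\Th_{k+c'}(I)\subseteq\Th_k(\sqrt[\RR]{I})$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Let $q:=1+x_1^2+\cdots+x_n^2$. Choose $\rho>0$ and $c'\ge c$ such that $\rho-q$ is $c'$-sos mod $I$, and put $d:=k+c'$. Then
\[
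\rho^k-q^k=(\rho-q)\sum_{i=0}^{k-1}\rho^{k-1-i}q^i
\]
is $d$-sos mod $I$. The polynomial $q^k$ is a combination, with positive integer coefficients, of the squares of all monomials $v$ of degree at most $k$. Hence $\rho^k-v^2$ is $d$-sos mod $I$ for each such $v$.

Let $b\in G$, and write a monomial $\xx^\alpha$ of degree at most $2k$ as a product $vw$ of monomials of degree at most $k$. For every $a\in\RR$,
\begin{align*}
4\rho^k+4a\,\xx^\alpha b={}&(v+w)^2(1+ab)+(v-w)^2(1-ab)\\
&+2(\rho^k-v^2)+2(\rho^k-w^2).
\end{align*}
By Lemma~\ref{lem:line}, both $1+ab$ and $1-ab$ are $c$-sos mod $I$, so the right side is $d$-sos mod $I$. Dividing by $4\rho^k$ gives \eqref{eq:lines}.
\end{proof}

Graded division, and the writing of a multiplier as a difference of squares, are familiar ways of transferring certificates. Mastrolilli \cite[Theorem 3.2 and Corollary 4.5]{Mastrolilli} uses them for Boolean systems in which both $b$ and $-b$ have exact certificates. The constants $m$, $c$ and $c'$ above depend on $I$, and we make no claim about their size.

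\subsection{Two examples}

\begin{example}
Let $I=\langle x^4+y^4\rangle\subseteq\RR[x,y]$. Then $\sqrt[\RR]{I}=\langle x,y\rangle$, whose first theta body is the origin. No nonzero element of $I$ has degree at most two, so $\Th_1(I)=\RR^2$. Identity \eqref{eq:identity} with $m=2$ and $u=ax$ gives
\[
2+2ax\equiv(1+ax)^2+(ax)^2+(1-a^2x^2)^2+(a^2y^2)^2 \mod I,
\]
and the same holds with $x$ and $y$ exchanged. Since $a$ is arbitrary, $\Th_2(I)$ is the origin.
\end{example}

\begin{example}
The degree in Lemma~\ref{lem:line} cannot be lowered in general. Take $I=\langle x^{2m}\rangle\subseteq\RR[x,y]$ and $u=xy^{e-1}$ with $e\ge2$. By the lemma, $1+u$ is $me$-sos mod $I$. If it were $(me-1)$-sos mod $I$, there would be a nonnegative polynomial $1+u+x^{2m}g$ of degree less than $2me$, and so $\deg(g)<2m(e-1)$. Let $y\to\infty$ along the curve $x=-2y^{1-e}$. There $1+u=-1$ while $x^{2m}g\to0$, which is a contradiction. This example concerns the lemma only, and does not show that the factor $2m$ in Proposition~\ref{prop:linear} is necessary.
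\end{example}

\section{Convergence and exactness}

We close by recovering the applications made in \cite[Section 4]{GT}. An ideal $I$ is \emph{$\Th$-exact} if $\Th_k(I)=\cl(\conv(\V(I)))$ for some $k$.

\begin{corollary}\label{cor:exact}
The theta bodies of $I$ and those of $\sqrt[\RR]{I}$ have the same intersection. If either ideal is $\Th$-exact, then so is the other.
\end{corollary}

\begin{proof}
By definition, $\sqrt[\RR]{I}$ contains $I$ and its elements vanish on $\V(I)$, so the two ideals have the same real variety. Both claims follow from
\[
\cl(\conv(\V(I)))\subseteq\Th_{\Psi(k)}(I)\subseteq\Th_k(\sqrt[\RR]{I})\subseteq\Th_k(I).\qedhere
\]
\end{proof}

The last statement uses the ordinary Real Nullstellensatz \cite[Section 4.1]{BCR}, by which every polynomial that vanishes on $\V(I)$ lies in $\sqrt[\RR]{I}$.

\begin{corollary}
An ideal with finitely many real zeros is $\Th$-exact.
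\end{corollary}

\begin{proof}
Let $\V(I)=\{\pp_1,\ldots,\pp_N\}$. For some $k$ there are $g_1,\ldots,g_N\in\RR[\xx]_k$ with $g_i(\pp_j)=\delta_{ij}$. If a linear $l$ is nonnegative on $\V(I)$, then $l-\sum_i l(\pp_i)g_i^2$ vanishes on $\V(I)$, and so $l$ is $k$-sos mod $\sqrt[\RR]{I}$. Thus $\sqrt[\RR]{I}$ is $\Th$-exact, and Corollary~\ref{cor:exact} applies.
\end{proof}

\end{document}
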